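\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\hL}{\hat{\mathcal{L}}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\inprod}[1]{\langle #1\rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\title{Reweighting Gives a Short Proof that Sparse Logistic Regression
Learns Discrete Pairwise Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
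We give a short proof of the theorem of Wu, Sanghavi and Dimakis that
$\ell_{2,1}$-constrained logistic regression learns every discrete pairwise
graphical model of bounded width. The proof reweights the samples so that the
error in one parameter can be read off from the average of a linear function.
As a result, it needs no generalization bound and never considers the
population loss. The only cited tool is Bernstein's inequality for a bounded
scalar random variable. The bound also improves: for $n$ variables, alphabet
size $k$, width $\lambda$, accuracy $\eps\le1$ and failure probability $\rho$,
the same algorithm needs $O(\lambda^2k^4e^{8\lambda}\ln(nk/\rho)/\eps^4)$
samples, where the original bound has $e^{14\lambda}$.
\end{abstract}

\section{Introduction}

A pairwise graphical model describes a distribution on $n$ discrete variables
by attaching a matrix of weights to each edge of a graph. A standard way to
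learn these weights from i.i.d.\ samples is to predict each variable from the
others by logistic regression. \citet{WSD19} proved that, with a group-norm
constraint, this method succeeds for every model of bounded width, and that its
sample complexity is logarithmic in $n$ and quartic in the alphabet size.

This paper gives a more direct proof of their theorem. The difference between
the fitted and the true log-odds is a sum with one term per variable. Weighting
the samples by inverse conditional probabilities simulates setting one variable
to a chosen value without disturbing the others, and so exposes one term of the
sum. These weights are dominated by the curvature of the logistic loss at the
true parameter. Optimality on the sample therefore forces the weighted average
to be small.

\subsection*{Related Work}

\citet{RWL10} analyzed node-wise logistic regression for Ising models under
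incoherence conditions. Guarantees without such conditions were obtained, for
other algorithms, by \citet{Bre15}, \citet{VMLC16} and \citet{KM17}.

The proof of \citet{WSD19} has three stages. A Rademacher complexity bound for
the $\ell_{2,1}$ ball, imported from \citet{KST09,KST12}, controls the
population loss. Pinsker's inequality converts this into a squared prediction
error. A lemma of \citet{KM17} then converts prediction error into parameter
error. Since each regression uses only part of the data, the proof also counts
the retained samples and checks that their distribution is still unbiased. The
later analyses of logistic regression by \citet{ZKKW20} and \citet{GM24} extend
this scheme to new settings. We know of no simpler earlier proof of the theorem.

Two nearby arguments use a quadratic lower bound on the loss. \citet{RH17}
treat Ising models by bounding the population Hessian on the whole feasible
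set. On the $\ell_{2,1}$ ball this costs a factor exponential in
$\lambda\sqrt k$ \citep[Appendix A]{WSD19}. \citet{VML20} treat general
alphabets by concentrating a gradient and a matrix of second moments, but for a
different estimator, interaction screening. The logistic loss grows only
linearly, so a quadratic lower bound for it must weaken as the radius
$2\lambda\sqrt k$ grows. We use a piecewise linear lower bound, which does not
depend on the radius. Table~\ref{tab} compares the bounds.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{3.4cm}|p{6.3cm}|p{3.9cm}|}
\hline
Paper & Main tools & Sample complexity \\ \hline
\citet{KM17} & Regret bound for multiplicative weights; prediction error to
parameter error &
$O\big(\frac{\lambda^2k^5e^{14\lambda}}{\eta^4}\ln\frac{nk}{\rho\eta}\big)$ \\ \hline
\citet{WSD19} & Rademacher bound for group norms; Pinsker's inequality;
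prediction error to parameter error &
$O\big(\frac{\lambda^2k^4e^{14\lambda}}{\eta^4}\ln\frac{nk}{\rho}\big)$ \\ \hline
This paper & Bernstein's inequality; reweighting &
$O\big(\frac{\lambda^2k^4e^{8\lambda}}{\eta^4}\ln\frac{nk}{\rho}\big)$ \\ \hline
\end{tabular}
\caption{Graph recovery with minimum edge weight $\eta\le1$. The first row is
as restated by \citet{WSD19}. The last two rows concern the same algorithm.}
\label{tab}
\end{table}

Our ingredients are borrowed, and what we believe to be new is their
combination. Inverse probability weights go back to \citet{HT52}. Pairing
approximately balancing weights with a norm bound on the regression error is
familiar from debiased high-dimensional inference \citep{ZZ14,AIW18}; here the
weights appear only in the analysis. Bounding the Taylor remainder of a loss by
the dual norm of its gradient is standard \citep{NRWY12}. Lemma~\ref{lem:hinge}
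rests on the self-concordance property used by \citet{Bach10}. The idea of
varying one coordinate, whose conditional probabilities are bounded below,
comes from \citet{Bre15} and \citet{KM17}.

\subsection*{Our Contributions}

\begin{itemize}
\item We prove the main theorem of \citet{WSD19}, for their algorithm and under
their assumptions, from three lemmas whose proofs take a few lines each
(Theorem~\ref{thm:main}).
\item The same argument lowers the factor $e^{14\lambda}$ to $e^{8\lambda}$. It
also covers $\ell_1$-constrained regression for Ising models
(Theorem~\ref{thm:ising}), where $e^{8\lambda}$ was known from \citet{RH17}, as
corrected by \citet{WSD19}.
\end{itemize}

\noindent{\bf Notation.} Throughout, $n,k\ge2$ and $[n]=\{1,\dots,n\}$. Deleting
coordinate $i$ from $z$ gives $z_{-i}$. For matrices, $\inprod{\cdot,\cdot}$ is
the entrywise inner product, and $\norm{\cdot}_{2,1}$ and
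$\norm{\cdot}_{2,\infty}$ are the sum and the maximum of the Euclidean norms of
the rows. Thus $|\inprod{u,x}|\le\norm{u}_{2,1}\norm{x}_{2,\infty}$. Let
$t_+=\max(t,0)$ and $\phi(t)=\ln(1+e^t)$, so that $\phi'=\sigma$ is the sigmoid
and $\phi''=\sigma(1-\sigma)$. For a function $f$ of a configuration, $\hE f$
is its average over the $N$ samples, and $\E f$ is its mean at a fresh draw $Z$
from the model, with the samples held fixed.

\section{Main results}

We state the binary case first. It will follow from the proof of the general
case.

\subsection{Learning Ising models}

\begin{definition}
An Ising model is a distribution on $\{-1,1\}^n$ with
$\Pr[Z=z]\propto\exp(\sum_{i<j}A_{ij}z_iz_j+\sum_i\theta_iz_i)$, where $A$ is
symmetric with zero diagonal. Its width is $\max_i(\sum_j|A_{ij}|+|\theta_i|)$.
\end{definition}

\noindent{\bf Algorithm 1} \citep{WSD19}{\bf .} For node $n$, let $\hat v$
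minimize $\hE\ln(1+e^{-z_n\inprod{v,(z_{-n},1)}})$ subject to
$\norm{v}_1\le2\lambda$, and output $\hat A_{nj}=\hat v_j/2$ for $j<n$. Treat
the other nodes in the same way.

\begin{theorem}\label{thm:ising}
There is an absolute constant $C$ such that the following holds for all
$\eps>0$ and $\rho\in(0,1)$. Given
$N\ge C\lambda^2e^{8\lambda}\ln(n/\rho)/\min(\eps^2,\eps^4)$ i.i.d.\ samples
from an Ising model of width at most $\lambda$, Algorithm~1 achieves
$\max_{i\ne j}|\hat A_{ij}-A_{ij}|\le\eps$ with probability at least $1-\rho$.
\end{theorem}

The error never exceeds $2\lambda\le e^{2\lambda}$, so this contains the bound
$O(\lambda^2e^{12\lambda}\ln(n/\rho)/\eps^4)$ of \citet[Theorem 1]{WSD19}.

\subsection{Learning pairwise graphical models over a general alphabet}

\begin{definition}
A pairwise graphical model is a distribution on $[k]^n$ with
\[
\Pr[Z=z]\propto\exp\Big(\sum_{i<j}W_{ij}(z_i,z_j)+\sum_i\theta_i(z_i)\Big),
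\]
where $\theta_i\in\R^k$, and all rows and columns of
$W_{ij}=W_{ji}^T\in\R^{k\times k}$ sum to zero. Its width is
$\max_{i,a}(\sum_{j\ne i}\max_b|W_{ij}(a,b)|+|\theta_i(a)|)$. Its edges are the
pairs with $W_{ij}\neq0$.
\end{definition}

Assume that the width is at most $\lambda$. Given $Z_{-i}$, the probability of
$Z_i=a$ is proportional to $\exp(\sum_{j\neq i}W_{ij}(a,Z_j)+\theta_i(a))$, and
this exponent lies in $[-\lambda,\lambda]$. Normalizing, and averaging over any
variables that are not conditioned on, gives the following.

\begin{fact}\label{fact:delta}
Conditioned on the values of any set of other variables, the probability of
$Z_i=a$ lies between $\delta:=e^{-2\lambda}/k$ and $e^{2\lambda}/k$.
\end{fact}

We describe everything for node $n$; the other nodes are handled by relabeling.
Let $x=x(z)\in\{0,1\}^{n\times k}$ be the one-hot encoding of
$(z_1,\dots,z_{n-1},1)$, so that $\inprod{w,x}=\sum_{j<n}w(j,z_j)+w(n,1)$. For
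letters $\alpha\ne\beta$, define the following functions of $z$:
\[
s=\ind{z_n\in\{\alpha,\beta\}},\qquad y=\ind{z_n=\alpha},\qquad
p_a=\Pr[Z_n=a\mid Z_{-n}=z_{-n}].
\]
Let $w^*$ have rows $W_{nj}(\alpha,\cdot)-W_{nj}(\beta,\cdot)$ for $j<n$, and
last row $(\theta_n(\alpha)-\theta_n(\beta),0,\dots,0)$. The $\ell_\infty$ norms
of these rows sum to at most $2\lambda$. Together with the form of the
conditional law, this gives a second fact.

\begin{fact}\label{fact:logit}
We have $\inprod{w^*,x}=\ln(p_\alpha/p_\beta)\in[-2\lambda,2\lambda]$ and
$\norm{w^*}_{2,1}\le2\lambda\sqrt k$.
\end{fact}

\noindent{\bf Algorithm 2} \citep{WSD19}{\bf .} For each $\alpha\ne\beta$, let
$\hat w^{\alpha,\beta}$ be any minimizer of
\[
\hL(w)=\hE\big[s\,\phi(\inprod{w,x})-y\inprod{w,x}\big]
\qquad\text{subject to }\norm{w}_{2,1}\le2\lambda\sqrt k .
\]
Up to normalization, $\hL$ is the logistic loss on the samples with
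$z_n\in\{\alpha,\beta\}$. For $j<n$, output
\begin{equation}\label{eq:output}
\hat W_{nj}(\alpha,b)=\frac1k\sum_{\beta\ne\alpha}
\Big(\hat w^{\alpha,\beta}(j,b)-\frac1k\sum_{a}\hat w^{\alpha,\beta}(j,a)\Big).
\end{equation}

\begin{theorem}\label{thm:main}
There are absolute constants $C_1,C_2$ such that the following holds for all
$\eps>0$ and $\rho\in(0,1)$. Run Algorithm~2 on $N$ i.i.d.\ samples from a
pairwise graphical model of width at most $\lambda$, where
\[
\text{\rm(a)}\ \ N\ge\frac{C_1\lambda^2k^4e^{8\lambda}\ln(nk/\rho)}{\min(\eps^2,\eps^4)}
\qquad\text{or}\qquad
\text{\rm(b)}\ \ N\ge\frac{C_2\lambda^2k^4e^{14\lambda}\ln(nk/\rho)}{\eps^4}.
\]
Then, with probability at least $1-\rho$, we have
$|\hat W_{ij}(a,b)-W_{ij}(a,b)|\le\eps$ for all $i\ne j$ and all $a,b\in[k]$.
\end{theorem}

\begin{corollary}
Suppose that $\max_{a,b}|W_{ij}(a,b)|\ge\eta$ on every edge, and take
$\eps=\eta/3$ above. With probability at least $1-\rho$, the edges are exactly
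the pairs with $\max_{a,b}|\hat W_{ij}(a,b)|\ge\eta/2$.
\end{corollary}

\noindent{\bf Remark (the two bounds).} Part (b) is Theorem 2 of \citet{WSD19}.
With $C_2=10^4C_1$, it is a special case of (a) whenever
$\eps\le100e^{3\lambda}$. Larger values of $\eps$ are degenerate, since every
weight has absolute value at most $\lambda$, and the original proof does not
address them (its Lemma 6 applies to errors below a constant). We cover them in
Appendix~\ref{app:large} only so that (b) holds exactly as it was stated.

\section{Analysis}

\subsection{Proof outline}

Fix $\alpha\neq\beta$ and write $\hat w=\hat w^{\alpha,\beta}$. Let
$\Delta=\hat w-w^*$, and let $d=\inprod{\Delta,x}$ be the error in the
log-odds. Define the residual and the curvature at the true parameter by
\[
r=y-s\,\sigma(\inprod{w^*,x})=y-\frac{s\,p_\alpha}{p_\alpha+p_\beta},\qquad
\kappa=s\,\phi''(\inprod{w^*,x})=\frac{s\,p_\alpha p_\beta}{(p_\alpha+p_\beta)^2}.
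\]
Averaging over $Z_n$ gives
\begin{equation}\label{eq:moments}
\E[r\mid Z_{-n}]=0,\qquad
\E[r^2\mid Z_{-n}]=\E[\kappa\mid Z_{-n}]
=\frac{p_\alpha p_\beta}{p_\alpha+p_\beta}\le p_\beta .
\end{equation}
For a threshold $\tau$ below the target accuracy, the proof has two steps.
\begin{enumerate}
\item Since $\hat w$ fits the sample at least as well as $w^*$, the average
$\hE[\kappa(|d|-\tau)_+]$ is small.
\item Hence $\hE[g(\pm d-\tau)]$ has a small upper bound for every weight
$0\le g\le\kappa$. This expression is affine in $\Delta$, so it is easy to
compare with its mean. For a suitable $g$, that mean reveals $\Delta(j,b)$ up
to a shift that cancels in \eqref{eq:output}.
\end{enumerate}

\subsection{Supporting lemmas}

The three lemmas are proved in Appendix~\ref{app:lemmas}. The first says that
the loss moves away from its tangent at least linearly.

\begin{lemma}\label{lem:hinge}
For $t,d\in\R$ and $0<\tau\le1$, we have
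$\phi(t+d)-\phi(t)-\phi'(t)d\ge\frac{\tau}{e}\phi''(t)(|d|-\tau)_+$.
\end{lemma}

The second provides the weights. For $j<n$ and $b\in[k]$, let
\[
g_{jb}=\frac{\delta^2}{2}\cdot\frac{s}{p_\alpha+p_\beta}\cdot
\frac{\ind{z_j=b}}{\Pr[Z_j=b\mid Z_l=z_l\text{ for all }l\notin\{j,n\}]}.
\]

\begin{lemma}\label{lem:weights}
We have $0\le g_{jb}\le\kappa$. For every function $F$ of $z_{-n}$,
\[
\E[g_{jb}F]=\frac{\delta^2}{2}\,\E F(Z_1,\dots,Z_{j-1},b,Z_{j+1},\dots,Z_{n-1}).
\]
\end{lemma}

The third concerns the sample mean of a single fixed matrix-valued function.

\begin{lemma}\label{lem:conc}
Let $g:[k]^n\to[-1,1]$ be fixed, and let $V,L>0$ satisfy $\E g^2\le V$ and
$N\ge kL/V$. With probability at least $1-2nke^{-L}$, we have
$\norm{\hE[gx]-\E[gx]}_{2,\infty}\le3\sqrt{VL/N}$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}(a)}\label{sec:proof}

The rows and columns of $W_{nj}$ sum to zero, so formula \eqref{eq:output}
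applied to the matrices $w^*$ returns $W_{nj}(\alpha,b)$. Therefore
\begin{equation}\label{eq:error}
\hat W_{nj}(\alpha,b)-W_{nj}(\alpha,b)=\frac1k\sum_{\beta\ne\alpha}
\Big(\Delta^{\alpha,\beta}(j,b)-\frac1k\sum_a\Delta^{\alpha,\beta}(j,a)\Big).
\end{equation}
We have $\norm{\Delta}_{2,1}\le4\lambda\sqrt k$, and centering a row does not
increase its Euclidean norm. So the error is always at most $4\lambda\sqrt k$,
and we may assume $\eps<4\lambda\sqrt k$. Set
\[
\tau=\tfrac14\min(\eps,1),\qquad L=4\ln(nk/\rho),\qquad
\pi_\beta=\Pr[Z_n=\beta]\ge\delta .
\]
With $C_1=4\cdot10^7$, condition (a) reads
$N\ge10^7\lambda^2L/(4\tau\eps\delta^2)^2$. In particular,
$N\ge L/(k\delta^4)\ge kL/\pi_\beta$.

By \eqref{eq:moments} and Lemma~\ref{lem:weights}, the functions $r$ and
$g_{jb}$ take values in $[-1,1]$ and have second moment at most $\pi_\beta$.
Apply Lemma~\ref{lem:conc} to these at most $nk$ functions, in each of the at
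most $nk^2$ regressions. The total failure probability is at most
$2n^3k^4e^{-L}\le\rho$. Outside the failure event, each of these functions $g$
satisfies
\begin{equation}\label{eq:good}
\big|\hE[g\inprod{u,x}]-\E[g\inprod{u,x}]\big|\le
\xi_\beta:=24\lambda\sqrt{k\pi_\beta L/N}
\qquad\text{whenever }\norm{u}_{2,1}\le8\lambda\sqrt k .
\end{equation}
Since $x(n,1)=1$ and $\tau\le4\lambda\sqrt k$, we may take $\inprod{u,x}$ to be
$d$ or $\pm d-\tau$. The rest of the proof is deterministic.

\medskip\noindent{\bf Step 1.} By optimality and Lemma~\ref{lem:hinge},
\[
0\ge\hL(\hat w)-\hL(w^*)\ge\frac\tau e\,\hE[\kappa(|d|-\tau)_+]-\hE[rd].
\]
By \eqref{eq:moments} we have $\E[rd]=0$, so $\hE[rd]\le\xi_\beta$ by
\eqref{eq:good}. Hence $\hE[\kappa(|d|-\tau)_+]\le e\xi_\beta/\tau$.

\medskip\noindent{\bf Step 2.} Fix $j<n$ and let $\mu_j=\E[d-\Delta(j,Z_j)]$.
For every $b$ and both signs, Lemma~\ref{lem:weights}, \eqref{eq:good} and
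Step~1 give
\begin{align*}
\frac{\delta^2}{2}\big(\pm(\Delta(j,b)+\mu_j)-\tau\big)
=\E[g_{jb}(\pm d-\tau)]
&\le\hE[g_{jb}(\pm d-\tau)]+\xi_\beta\\
&\le\hE[\kappa(|d|-\tau)_+]+\xi_\beta\le\frac{4\xi_\beta}{\tau}.
\end{align*}
Thus all entries in row $j$ of $\Delta$ lie within
$\tau+8\xi_\beta/(\delta^2\tau)$ of the same number $-\mu_j$, and so within
twice that distance of their average. Insert this in \eqref{eq:error}. Since
$\frac1k\sum_\beta\sqrt{k\pi_\beta}\le1$ by Cauchy--Schwarz,
\[
|\hat W_{nj}(\alpha,b)-W_{nj}(\alpha,b)|
\le2\tau+\frac{384\lambda}{\delta^2\tau}\sqrt{\frac LN}
\le\frac\eps2+\frac{1536\,\eps}{\sqrt{10^7}}\le\eps .
\]
This completes the proof. \qed

\medskip\noindent{\bf Remark (what the proof uses).} The only properties of
$\hat w$ used above are
\begin{equation}\label{eq:used}
\norm{\hat w}_{2,1}\le2\lambda\sqrt k\qquad\text{and}\qquad\hL(\hat w)\le\hL(w^*).
\end{equation}
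If the second holds only up to an additive $\gamma$, the bound in Step~1 grows
by $e\gamma/\tau$ and the final error by at most $4e\gamma/(\delta^2\tau)$. So
the proof also covers approximate solvers, such as the mirror descent method of
\citet{WSD19}, at a precision independent of $n$.

\section{Conclusion}

The guarantee for group-constrained logistic regression follows from the
concentration of finitely many fixed scalar averages and one lower bound on the
loss. The argument gives the factor $e^{8\lambda}$ for every alphabet size. It
does not decide whether the factors $k^4$ and $\eps^{-4}$ are necessary for
this algorithm.

\appendix

\section{Proof of Lemmas~\ref{lem:hinge}, \ref{lem:weights} and~\ref{lem:conc}}
\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:hinge}]
The left side equals
$\int_0^{|d|}(|d|-u)\,\phi''(t+u\operatorname{sign}d)\,\mathrm{d}u\ge0$. If
$|d|>\tau$, keep only the range $u\le\tau$. There $|d|-u\ge|d|-\tau$, and
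$\phi''(t\pm u)\ge\phi''(t)/e$ because $|(\ln\phi'')'|=|1-2\sigma|\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
By Fact~\ref{fact:delta}, the last denominator in $g_{jb}$ is at least $\delta$,
and $\delta/2\le p_\alpha p_\beta/(p_\alpha+p_\beta)$. Hence $g_{jb}\le\kappa$.
For the identity, first average over $Z_n$ given $Z_{-n}$, which turns
$s/(p_\alpha+p_\beta)$ into $1$. Then average over $Z_j$ given
$(Z_l)_{l\notin\{j,n\}}$. Only $Z_j=b$ contributes, and its conditional
probability cancels the last denominator.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Bernstein's inequality \citep[Theorem 2.10]{BLM13} states that, for a fixed
function $f$ with values in $[-1,1]$, with probability at least $1-2e^{-L}$,
\begin{equation}\label{eq:bern}
|\hE f-\E f|\le\sqrt{2L\,\E[f^2]/N}+L/N .
\end{equation}
Apply it to the $nk$ entries of $gx$. Each row of $x$ has a single $1$, so the
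second moments along a row sum to $\E g^2\le V$. Each row of $\hE[gx]-\E[gx]$
therefore has Euclidean norm at most
$\sqrt{2VL/N}+\sqrt k\,L/N\le3\sqrt{VL/N}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ising}}

Name the two letters $+1$ and $-1$, in this order. The Ising model is then the
pairwise model with $W_{ij}(a,b)=A_{ij}ab$ and $\theta_i(a)=\theta_ia$, and the
two widths agree. For $v\in\R^n$, let $M(v)$ have rows $(v_j,-v_j)$ for $j<n$
and last row $(v_n,0)$. Then $\inprod{M(v),x}=\inprod{v,(z_{-n},1)}$ and
$\norm{M(v)}_{2,1}\le\sqrt2\norm{v}_1$. For the pair $(+1,-1)$ we have
$w^*=M(v^*)$, where $v^*=2(A_{n1},\dots,A_{n,n-1},\theta_n)$ is feasible in
Algorithm~1. So $\hat w^{+1,-1}=M(\hat v)$ and $\hat w^{-1,+1}=-M(\hat v)$
satisfy \eqref{eq:used}, and Section~\ref{sec:proof} applies to them. Formula
\eqref{eq:output} gives $\hat W_{nj}(+1,+1)=\hat v_j/2=\hat A_{nj}$. \qed

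\section{Proof of Theorem~\ref{thm:main}(b) in the degenerate range}
\label{app:large}

It remains to treat $100e^{3\lambda}<\eps<4\lambda\sqrt k$. We show that the
first $n-1$ rows of every $\hat w$ have entries at most $2\eps/5$ in absolute
value. Then \eqref{eq:output} gives $|\hat W_{nj}(\alpha,b)|\le4\eps/5$, which
suffices because $|W_{nj}(\alpha,b)|\le\lambda\le\eps/5$.

Let $L=4\ln(nk/\rho)$ and $\nu=L/(N\delta^2)$. Condition (b) and
$\eps^2<16\lambda^2k$ give $\nu\le64\eps^2e^{-10\lambda}/(C_2k)$. Hence
$\lambda^2ke^{2\lambda}\nu\le10^{-5}\eps^2$, and therefore
$e^{2\lambda}\nu\le1/16$.

Fix an entry $(j,b)$ with $j<n$ or $(j,b)=(n,1)$. Let $I=s\,x(j,b)$ and
$q=\E I\ge\delta^2$. Where $I=1$ we have $\inprod{\hat w,x}=f+m$, with
\[
f=\sum_{l\notin\{j,n\}}\hat w(l,z_l),\qquad
m=\hat w(n,1)+\ind{j<n}\,\hat w(j,b).
\]
Apply \eqref{eq:bern} to the indicators $J_{lc}=I\,\ind{z_l=c}$, for all entries
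and all regressions. There are at most $n^3k^4$ of them, so with probability at
least $1-\rho$ all satisfy
$|\hE J_{lc}-\E J_{lc}|\le\frac12\E J_{lc}+2\nu q$. By Fact~\ref{fact:logit},
$\E J_{n\alpha}$ and $\E J_{n\beta}$ are at least $qe^{-2\lambda}/2$. By
Fact~\ref{fact:delta}, $\E J_{lc}\le qe^{2\lambda}/k$ for $l\notin\{j,n\}$. Since
$I=J_{n\alpha}+J_{n\beta}$, it follows that
\[
\hE J_{n\alpha},\ \hE J_{n\beta}\ge qe^{-2\lambda}/8,\qquad \hE I\le2q,\qquad
\hE J_{lc}\le2q(e^{2\lambda}/k+\nu)\quad(l\notin\{j,n\}).
\]
The last bound, Minkowski's inequality and
$\norm{\hat w}_{2,1}\le2\lambda\sqrt k$ give
$\hE[If^2]\le8\lambda^2q(e^{2\lambda}+k\nu)$.

Suppose that $\hat w(j,b)$ and $m$ are both positive. Slightly decreasing
$\hat w(j,b)$ preserves feasibility, so the corresponding partial derivative
$\hE[I(\sigma(f+m)-y)]$ of $\hL$ is at most zero. Equivalently,
$\hE J_{n\beta}\le\hE[I\sigma(-f-m)]$. Now
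$\sigma(-f-m)\le e^{-m/2}+\ind{|f|>m/2}\le4(1+f^2)/m^2$, so
\[
m^2\le32e^{2\lambda}\big(2+8\lambda^2(e^{2\lambda}+k\nu)\big)
\le320e^{6\lambda}+256\cdot10^{-5}\eps^2\le\eps^2/25 .
\]
If both are negative, the same argument applies with $J_{n\alpha}$. Thus
$|m|\le\eps/5$ whenever $m\,\hat w(j,b)>0$.

Taking $(j,b)=(n,1)$ gives $|\hat w(n,1)|\le\eps/5$. Now let $j<n$. If
$m\,\hat w(j,b)>0$, then $|\hat w(j,b)|\le|m|+|\hat w(n,1)|\le2\eps/5$.
Otherwise $|\hat w(j,b)|\le|\hat w(j,b)-m|=|\hat w(n,1)|\le\eps/5$. \qed

\end{document}
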